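# Zero-Inefficiency Frontiers with Unknown Inefficiency and Unknown Symmetric Noise: A Fully Nonparametric Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-inefficiency stochastic frontier model of Tran and Tsionas (2016) with every parametric component removed. The frontier and the probability of full efficiency are unknown functions of the same covariates. Inefficient firms draw from one unknown density. The noise is conditionally independent of inefficiency and has an unknown symmetric law, which may change with the covariates and whose characteristic function is nonzero almost everywhere.

The model is identified once the probability of efficiency takes two values in $(0,1)$. If it takes four values, then under compactness and continuity conditions one estimator recovers the frontier at a polynomial rate, with no exclusion restriction. With finitely many covariate values, the rate is $n^{-1/2}$ outside an explicit singular class of inefficiency laws, $n^{-1/4}$ for the non-exponential members of that class, and $n^{-1/7}$ for the exponential law. Under normal noise all three rates are sharp, the second at the gamma law of shape two. With continuous covariates and smooth conditional laws, the estimator attains the optimal uniform rate of ordinary regression outside the singular class. This covers all half-normal and truncated normal laws. Variation in the probability is essential: if it is constant, no polynomial rate is possible even near the normal–half-normal model.

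**Keywords:** Zero-inefficiency, Varying proportion, Nonparametric frontier, Symmetric noise, Minimax rate.

## 1. Introduction

Stochastic frontier analysis, beginning with Aigner et al. (1977), separates noise from inefficiency by choosing a parametric family for each. Economic theory says little about either choice, and the estimated frontier depends on both. Kumbhakar et al. (2013) and Rho and Schmidt (2015) added a class of fully efficient firms to the model. Tran and Tsionas (2016, TT hereafter) let the share of that class be an unknown function of covariates. TT keep a linear frontier and parametric errors, and they close by asking for a fully nonparametric version.

Earlier work suggests that such a version would converge very slowly. When the inefficiency law is unknown, rates for the frontier are logarithmic under normal noise of known variance (Goldenshluger and Tsybakov, 2004) or unknown variance (Kneip et al., 2015). A mass of efficient firms does not cure this. Carpentier et al. (2021) obtain the minimax rate $(\log n)^{-3/2}$ when the noise is standard normal and half of the units lie exactly on the boundary.

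Faster methods impose other restrictions. Kumbhakar et al. (2007) and Simar et al. (2017) use locally parametric inefficiency. Florens et al. (2020), the closest work, allow unknown symmetric noise and fit a flexible parametric family to the odd cumulants. Parmeter et al. (2017) avoid distributional forms but exclude the determinants of inefficiency from the frontier. Ben-Moshe and Genesove (2026) use panel moments to fit a parametric law or to bound mean inefficiency.

In this paper we show that the varying proportion introduced by TT can replace the parametric assumptions. Outside an explicit class of inefficiency laws, it makes the frontier estimable as fast as if there were no inefficiency at all. Within that class the rate is slower but still polynomial. The exponential law is the unique worst case. We also give finite-sample confidence bands for discrete covariates and, under further conditions, allow the scale of inefficiency to be an unknown function of the covariates.

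Several of our tools are borrowed. Removing symmetric noise through the phase of the characteristic function appears in Delaigle and Hall (2016), and Butucea and Vandekerkhove (2014) use a contrast based on an imaginary part. Henry et al. (2014), Jochmans et al. (2017) and Deb et al. (2022) identify mixtures from covariates that move the weights and leave the components fixed. Their argument does not apply here, because the covariates move the location and the shape of both components. Our lower bounds use moment matching, as do Carpentier et al. (2021). The main new result is the inequality in Theorem 2, together with the constructions showing that its exponents are sharp.

Section 2 presents the model and Section 3 the estimator. Section 4 gives the rates and lower bounds. Section 5 treats testing, Section 6 treats heteroskedastic inefficiency, and Section 7 concludes. Appendix A contains the proofs.

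## 2. The Model

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+V-DU,\qquad P(D=0\mid X=x)=\pi(x)\in(0,1). \tag{1}$$

Here $m$ is the frontier, $V$ is noise, $D\in\{0,1\}$ marks inefficient firms, and $U>0$. The vector $X\in\mathcal X$ collects inputs and environmental variables, and all of it may enter both $m$ and $\pi$. For a cost frontier, change the sign of $Y$.

**Assumption 1.** Given $X=x$, the variables $V,D,U$ are independent. The law $G$ of $U$ does not depend on $x$ and has a density on $(0,\infty)$. The law of $V$ is symmetric about zero, and its characteristic function $\rho_x$ is nonzero almost everywhere.

The noise needs no moments. It may, for example, be normal at some $x$ and Cauchy at others.

Let $\psi$ be the characteristic function of $G$. That of $Y$ given $X=x$ is

$$\varphi_x(t)=e^{itm(x)}\rho_x(t)\,\overline{\nu_x(t)},\qquad \nu_x=\pi(x)+\{1-\pi(x)\}\psi. \tag{2}$$

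We call $(m,\pi,G,\rho)$ a *structure*.

### Identification Issues

**Theorem 1.** *Suppose two structures satisfy Assumption 1 and give the same law of $Y$ at every $x$. Then their frontiers coincide. If $\pi$ takes at least two values, the two structures coincide entirely.*

The proof recovers $m$ from the limit $t\to\infty$, where the data carry little information. Fast estimation needs a restriction at fixed frequencies. Write $r(x)=\pi(x)/\{1-\pi(x)\}$ for the odds of being efficient. Wherever $\operatorname{Im}\psi(t)\neq0$,

$$\cot\arg\nu_x(t)=\frac{r(x)+\operatorname{Re}\psi(t)}{\operatorname{Im}\psi(t)}. \tag{3}$$

At every such frequency, the left side is an affine function of the same index $r(x)$. An error $\delta(x)$ in the frontier adds $t\delta(x)$ to the angle and breaks this pattern. The rate of estimation depends on the order in $\delta$ at which the pattern breaks.

## 3. Estimation

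### 3.1 Minimum Asymmetry Procedure

Fix $M>2$ and a weakly compact set $\mathcal G$ of laws with densities on $(0,\infty)$. One example is the set $\mathcal G_M$ of laws whose density and mean are both at most $M$. A *candidate* $\tilde\theta=(\tilde m,\tilde\pi,\tilde G)$ consists of arbitrary functions $\tilde m:\mathcal X\to[-M,M]$ and $\tilde\pi:\mathcal X\to[1/M,1-1/M]$, and a law $\tilde G\in\mathcal G$. Tildes mark quantities computed from a candidate.

Adding an independent copy of $DU$ to $Y-m(x)$ gives a conditionally symmetric variable. We measure how far a candidate is from having this property. Let $\omega$ be the standard normal density, and put

$$\|f\|=\sup_x\int|f_x(t)|\,\omega(t)\,dt,\qquad Q(\tilde\theta;\varphi)=\big\|\operatorname{Im}\{\varphi_x(t)e^{-it\tilde m(x)}\tilde\nu_x(t)\}\big\|. \tag{4}$$

By (2), $Q$ vanishes at the true parameter.

**Step 1.** Regress $e^{itY}$ on $X$ to obtain $\hat\varphi_x(t)$, as specified in Assumption 4 below.

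**Step 2.** Choose a candidate $\hat\theta=(\hat m,\hat\pi,\hat G)$ that minimizes $Q(\cdot\,;\hat\varphi)$ to within $1/n$.

For fixed $\tilde G$, Step 2 is a separate two-dimensional problem at each $x$. The noise law is never estimated, and there is no frequency cutoff. If $\hat\theta$ is not chosen measurably, probabilities below are outer probabilities.

### 3.2 Estimation of Mean Inefficiency

When the means exist,

$$E(DU\mid x)=m(x)-E(Y\mid x),\qquad \frac{1-\pi(x)}{1-\pi(x')}=\frac{E(DU\mid x)}{E(DU\mid x')}.$$

Mean inefficiency and the relative incidence of inefficiency can therefore be estimated from $\hat m$ and a regression of $Y$ on $X$, at the slower of their two rates.

## 4. Asymptotic Properties

**Assumption 2.** $\mathcal X$ is a compact metric space. The functions $\pi$ and $x\mapsto\rho_x(t)$ are continuous, for each $t$. The true $(m,\pi,G)$ is a candidate.

**Assumption 3.** $\pi$ takes at least four values.

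On a connected $\mathcal X$, Assumption 3 says only that $\pi$ is not constant.

**Assumption 4.** One of the following designs holds.

- **(F)** $\mathcal X$ is finite and each point has positive probability. Then $\hat\varphi_x(t)$ is the cell average of $e^{itY}$, and $\tau_n=n^{-1/2}$.
- **(C)** $\mathcal X=[0,1]^d$, and $X$ has a density bounded above and away from zero. For some $p,L>0$, the Hölder norm of order $p$ of $x\mapsto\varphi_x(t)$ is at most $L(1+|t|)^L$. Then $\hat\varphi$ is the least squares fit by polynomials of degree less than $p$ on each cube of a grid with mesh of order $(\log n/n)^{1/(2p+d)}$, and $\tau_n=(\log n/n)^{p/(2p+d)}$.

The smoothness condition in (C) holds, for example, when the noise is normal and $m$, $\pi$ and the noise variance are Hölder of order $p$.

Call $G$ *singular* if, for some constant $\mu$,

$$\operatorname{Im}\psi(t)=\mu t\,|\psi(t)|^2\quad\text{for all }t, \tag{5}$$

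and call it *regular* otherwise. Define

$$\kappa=\begin{cases}1,&G\text{ regular},\\ 1/2,&G\text{ singular and not exponential},\\ 2/7,&G\text{ exponential}.\end{cases}$$

Condition (5) says that $\operatorname{Im}(1/\psi)$ is linear. If $EU^3<\infty$, expansion at zero shows that it forces $\mu=EU$ and $EU^3=6\,EU\operatorname{Var}U$. Hence a gamma law can be singular only if its shape is 1 or 2, and both of these laws do satisfy (5).

Every half-normal or truncated normal law is regular. Its density $g$ gives $\psi(t)\sim ig(0)/t$ as $t\to\infty$, so (5) would require $g(0)EU=1$. Its strictly increasing hazard rate gives $g(0)EU<1$.

**Theorem 2.** *Under Assumptions 1–3 there is a constant $C$, not depending on $m$, such that every candidate satisfies*

$$\sup_x|\tilde m(x)-m(x)|\le C\,Q(\tilde\theta;\varphi)^{\kappa}. \tag{6}$$

*Suppose also that $m$ and the candidate frontiers are each required to take a common value at three given points with distinct values of $\pi$. Then (6) holds with exponent 1 for every $G$.*

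The second statement applies when some determinant of $\pi$ is excluded from the frontier and moves $\pi$ through three values.

**Theorem 3.** *Under Assumptions 1–4,*

$$\sup_x|\hat m(x)-m(x)|=O_p(\tau_n^{\kappa}).$$

*With the other components fixed, this is uniform over frontiers that satisfy the assumptions with the same constants. Moreover, $\hat\pi\to\pi$ uniformly and $\hat G\to G$ weakly, both in probability.*

The estimator does not use the value of $\kappa$. For regular $G$ in design (C), its rate is optimal over Hölder balls of frontiers under homoskedastic normal noise. Indeed, if $\pi$ and $G$ are known, data from (1) can be simulated from the regression $m(X)+V$. The optimal uniform rate in that regression is $\tau_n$ (Stone, 1982).

The next theorem shows that the slower rates also belong to the problem itself. Fix a structure with conditional laws $P_x$. Let $\mathcal N_n$ be the set of structures that satisfy Assumptions 1–2, have the same law of $X$, and obey $\sup_x\chi^2(\tilde P_x,P_x)\le1/n$. We say that a quantity $T$ *cannot be estimated faster than* $a_n$ if, for some $c>0$,

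$$\liminf_n\ \inf_{\hat T}\ \sup_{\mathcal N_n}\ \tilde P\big(|\hat T-\tilde T|\ge ca_n\big)>0 .$$

**Theorem 4.** *Let Assumptions 1–2 hold with $\mathcal G=\mathcal G_M$. Let the true structure have $N(0,\sigma_v^2)$ noise, $\sigma_v>0$, and satisfy all the bounds involving $M$ with a positive margin. Fix $x\in\mathcal X$.*

*(a) Assume design (F) and Assumption 3. Let $G$ be regular, gamma of shape 2, or exponential. Then $m(x)$ cannot be estimated faster than $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/7}$, respectively. The estimator $\hat m$ attains these rates uniformly over $\mathcal N_n$.*

*(b) Let the density of $G$ be bounded away from zero on some interval $(0,c_0]$, and let $\epsilon>0$. Then $\pi(x)$ cannot be estimated faster than $n^{-\epsilon}$. If $\pi$ is constant, the same is true of $m(x)$.*

Part (b) is in line with known logarithmic bounds (Gugushvili et al., 2011; Carpentier et al., 2021). We include it to show what variation in $\pi$ achieves. It gives polynomial rates for the frontier and for mean inefficiency. It does not give them for the level of $\pi$, because efficient and almost efficient firms remain hard to tell apart.

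## 5. Hypothesis Testing

The value of $\kappa$ is unknown in practice, so inference should not depend on it. Inverting the criterion achieves this. In design (F), let $n_x$ be the cell counts and put

$$c_n=\frac{1+\sqrt{2\log(|\mathcal X|/\alpha)}}{\sqrt{\min_x n_x}},\qquad \mathcal C_n=\{\tilde m:\ Q(\tilde\theta;\hat\varphi)\le c_n\text{ for some }\tilde\pi,\tilde G\},$$

with $c_n=\infty$ if a cell is empty.

**Theorem 5.** *Under Assumptions 1–2 and design (F), $P(m\in\mathcal C_n)\ge1-\alpha$ for every $n$. If Assumption 3 also holds, $\mathcal C_n$ has uniform diameter $O_p(n^{-\kappa/2})$.*

A hypothesis about the frontier, such as a translog form, is rejected at level $\alpha$ if no member of $\mathcal C_n$ satisfies it. An empty $\mathcal C_n$ rejects the maintained model.

## 6. Heteroskedastic Inefficiency

TT also suggest letting the scale of inefficiency be an unknown function of the covariates. Consider

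$$Y=m(X)+V-\sigma(X)DU, \tag{7}$$

where $\sigma:\mathcal X\to[1/M,M]$ is continuous and unknown. Candidates now include an arbitrary function $\tilde\sigma$ with the same range. In (2) and (4), replace $\psi(t)$ by $\psi(\sigma(x)t)$ and $\tilde\psi(t)$ by $\tilde\psi(\tilde\sigma(x)t)$.

**Assumption 5.** Every law in $\mathcal G$ has a nonincreasing density, and $G$ has a finite mean. The functions

$$f_1=\operatorname{Im}\psi,\qquad f_2=t\operatorname{Im}\psi',\qquad f_3=t\operatorname{Im}(\psi'\bar\psi)$$

are linearly independent, and $t|\psi|^2$ is not in the span of $f_1,f_2,f_3$ and $t\operatorname{Re}\psi$.

**Theorem 6.** *In model (7), under Assumptions 1–3 and 5, inequality (6) holds with exponent 1. If Assumption 4 also holds, then $\sup_x|\hat m(x)-m(x)|=O_p(\tau_n)$. The half-normal law satisfies the conditions on $G$ in Assumption 5.*

## 7. Concluding Remarks

A varying share of efficient firms allows the frontier to be estimated at a polynomial rate without a parametric form for either error. For regular inefficiency laws, the rate is that of ordinary regression. The substantive assumptions are symmetric noise, conditional independence, and a common shape of inefficiency among inefficient firms.

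Some questions remain. For singular laws we prove sharpness only with finitely many covariate values, and only at the gamma laws of shape 1 and 2. With continuous covariates, the rate $\tau_n^\kappa$ for $\kappa<1$ may be improvable. We do not derive limit distributions or study computation.

## Appendix A: Proofs of the Theorems

We use two standard facts. A finite signed measure on $(0,\infty)$ is determined by its sine transform. The characteristic function of a law on $[0,\infty)$ extends continuously to a bounded analytic function on the upper half-plane, and is therefore nonzero almost everywhere on the real line.

For laws $G,\tilde G$ with densities on $(0,\infty)$, numbers $r,\tilde r>0$ and $\delta\in\mathbb R$, put

$$\mathcal E(t)=\operatorname{Im}\big\{e^{-it\delta}(\tilde r+\tilde\psi(t))(r+\overline{\psi(t)})\big\}.$$

Write $\mathcal E_x$ when $r=r(x)$, $\tilde r=\tilde r(x)$ and $\delta=\delta(x):=\tilde m(x)-m(x)$. By (2), $Q$ depends on the two frontiers only through $\delta$, and under Assumption 2

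$$Q(\tilde\theta;\varphi)\ge M^{-2}\sup_x\int|\rho_x\mathcal E_x|\,\omega. \tag{A.1}$$

**Lemma A.1.** *(a) If $\mathcal E$ vanishes identically, then $\delta=0$. (b) If also $\tilde G=G$, then $\tilde r=r$. (c) If $\mathcal E$ vanishes identically for two triples $(r_k,\tilde r_k,\delta_k)$ with $r_1\ne r_2$, then $\tilde G=G$.*

*Proof.* By the Riemann–Lebesgue lemma, $\mathcal E(t)=-r\tilde r\sin(t\delta)+o(1)$ as $t\to\infty$. This gives (a). When $\delta=0$,

$$\mathcal E=r\operatorname{Im}\tilde\psi-\tilde r\operatorname{Im}\psi+\operatorname{Im}(\tilde\psi\bar\psi),$$

which gives (b). For (c), subtract the two identities to get $(r_1-r_2)\tilde G=(\tilde r_1-\tilde r_2)G$, and compare total masses. ∎

### Proof of Theorem 1

If the two laws agree, then $\varphi_xe^{-it\tilde m(x)}\tilde\nu_x=\tilde\rho_x|\tilde\nu_x|^2$ is real. Hence $\rho_x\mathcal E_x=0$, and $\mathcal E_x$ vanishes identically by continuity. Lemma A.1 gives $\tilde m=m$. If $\pi$ takes two values, it also gives $\tilde G=G$ and $\tilde\pi=\pi$. Then $\tilde\rho_x=\rho_x$, since $\nu_x\neq0$ almost everywhere. ∎

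### Proof of Theorem 2

Fix points $x_1,\dots,x_4$ with distinct odds. Let $q=1/r$, and let a subscript $k$ denote evaluation at $x_k$. We suppress the index of sequences.

**Step 1: Compactness.** Consider a sequence of candidates with $Q=o(\varepsilon)$, where $\varepsilon$ is a bounded positive sequence, and any sequence of points $x_0$. Pass to a subsequence along which $x_0$, $\tilde G$, and $\delta_k,\tilde r_k$ for $0\le k\le4$ all converge.

By (A.1), $\rho_{x_k}\mathcal E_k/\varepsilon\to0$ in $L^1(\omega)$, and hence almost everywhere along a further subsequence. The limit of $\rho_{x_k}$ is nonzero almost everywhere. So there is a set $\mathcal T$ of full measure such that

$$\mathcal E_k(t)=o(\varepsilon)\qquad(t\in\mathcal T,\ 0\le k\le4). \tag{A.2}$$

Applying Lemma A.1 to the limits gives

$$\delta_k\to0,\qquad\tilde\psi\to\psi,\qquad\tilde r_k-r_k\to0. \tag{A.3}$$

The points $x_0$ were arbitrary. Taking $\varepsilon=1$ therefore shows that $Q\to0$ forces $\tilde\pi\to\pi$ uniformly and $\tilde G\to G$.

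Now suppose (6) fails. Then there is a sequence with $0<\Delta:=\sup_x|\delta(x)|\le2M$ and $Q=o(\Delta^{1/\kappa})$. Take $\varepsilon=\Delta^{1/\kappa}$, and choose $x_0$ with $|\delta_0|\ge\Delta/2$. By (A.3), $\Delta\to0$. We may assume that $\delta_k/\Delta\to a_k$, where $a_0\ne0$. We derive a contradiction in each case.

**Step 2: First order.** For $t\in\mathcal T$, (A.2) and (A.3) give

$$r_k\operatorname{Im}\tilde\psi-\tilde r_k\operatorname{Im}\psi+\operatorname{Im}(\tilde\psi\bar\psi)=t\delta_k|r_k+\psi|^2+o(\Delta).$$

Take convergent weights with $\sum\lambda_k=\sum\lambda_kr_k=0$. Summing with these weights removes $\tilde\psi$ exactly. Evaluating at one $t\in\mathcal T$ with $\operatorname{Im}\psi(t)\ne0$ shows that $-\sum\lambda_k\tilde r_k/\Delta$ has a finite limit $N$. With $\lambda_k$ and $r_0$ now denoting their limits, we obtain

$$t\sum_k\lambda_ka_k|r_k+\psi(t)|^2=N\operatorname{Im}\psi(t). \tag{A.4}$$

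This holds on $\mathcal T$, and hence for all $t$ by continuity.

Divide by $t$ and let $t\to\infty$ to get $\sum\lambda_ka_kr_k^2=0$. For each $j\in\{0,3,4\}$, apply this to the weights supported on $\{1,2,j\}$ with $\lambda_j=1$. It follows that $a_kr_k^2$ is an affine function of $r_k$. Since $a_0\neq0$,

$$a_k=u_*q_k+v_*q_k^2\quad(0\le k\le4),\qquad(u_*,v_*)\ne(0,0). \tag{A.5}$$

Under the restriction in the second statement of the theorem, take $x_1,x_2,x_3$ to be the three given points. Then $a_1=a_2=a_3$, which contradicts (A.5). We have used only $Q=o(\Delta)$, so that statement is proved.

From now on, regard $1,r,q,\delta,\tilde r$ as vectors in $\mathbb R^4$ indexed by $k=1,\dots,4$, with products taken coordinatewise. By Vandermonde's determinant, $1,r,q,q^2$ form a basis. So for weights supported on $\{1,\dots,4\}$, the numbers $L_j=\sum\lambda_kq_k^j$, $j=1,2$, can be chosen freely. Equation (A.4) becomes

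$$t\big\{2v_*L_1\operatorname{Re}\psi+(u_*L_1+v_*L_2)|\psi|^2\big\}=N\operatorname{Im}\psi, \tag{A.6}$$

where $N$ depends on the weights. If $G$ is regular, the choice $(L_1,L_2)=(0,1)$ gives $v_*=0$, and then $(1,0)$ gives $u_*=0$. This contradicts (A.5) and settles the regular case.

**Step 3: An expansion for singular laws.** The constant $\mu$ in (5) is positive, because

$$\int_0^\infty e^{-t}\operatorname{Im}\psi(t)\,dt=E\frac{U}{1+U^2}>0.$$

Change units so that $\mu=1$, and remove $0$ and the zeros of $\psi$ from $\mathcal T$. On $\mathcal T$ we can then write $1/\psi=A-it$ with $A=A(t)$ real. The function $A$ is constant exactly when $G$ is exponential, and in that case $A=1$. Put

$$S=A^2+t^2,\qquad P=rS+A,\qquad B=r^2S+2rA+1.$$

Then $r+\bar\psi=(P-it)/S$ and $t^2+P^2=SB$. Define

$$J=t\,\frac{P\cos t\delta-t\sin t\delta}{t\cos t\delta+P\sin t\delta},\qquad H=\frac{J-A}{S}.$$

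Since $\operatorname{Im}\tilde\psi\to t/S\neq0$, relation (A.2) can be rearranged as

$$J=\frac{t(\tilde r+\operatorname{Re}\tilde\psi)}{\operatorname{Im}\tilde\psi}+o(\varepsilon).$$

For a sequence of vectors $f$, write $f\equiv0$ if its distance from $\operatorname{span}\{1,\tilde r\}$ is $o(\varepsilon)$. This plane does not depend on $t$, and we have shown that $H(t)\equiv0$ for every $t\in\mathcal T$.

As a function of $\delta$, $J$ solves $J'=-(t^2+J^2)$ with $J(0)=P$. Taylor's formula gives

$$H=r-\delta B+\delta^2BP-\delta^3B\,(P^2+t^2/3)+O(\Delta^4). \tag{A.7}$$

We use two elementary rules.

- Suppose a combination of linearly independent functions on $\mathcal T$, with vector coefficients, is $\equiv0$ at each $t$. Then every coefficient is $\equiv0$. To see this, evaluate at finitely many points that give an invertible matrix.
- Suppose $\zeta\equiv0$ and $\zeta\to r$. Then $\zeta=\alpha+\beta\tilde r+o(\varepsilon)$ with $\beta\to1$. So for bounded vectors the plane may be replaced by $\operatorname{span}\{1,\zeta\}$.

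Coordinates in the bases $(1,\tilde r,q,q^2)$ and $(1,\zeta,q,q^2)$ are uniformly bounded linear maps, since both bases converge to $(1,r,q,q^2)$.

**Step 4: Singular laws other than the exponential.** Here $\varepsilon=\Delta^2$. By (A.6) with $(L_1,L_2)=(1,0)$, the function $2v_*A+u_*$ is constant, so $v_*=0$. Put $u=u_*\Delta$, where $u_*\ne0$. Then $\delta=uq+o(\Delta)$ and

$$\delta^2BP=u^2(rS^2+3AS+2qA^2+qS+q^2A)+o(\Delta^2).$$

The vectors $u^2r$ and $u^2\cdot1$ are $\equiv0$. Hence (A.7) gives

$$(r-\delta)+S(u^2q-\delta r^2)+A(u^2q^2-2\delta r)+2A^2u^2q\equiv0. \tag{A.8}$$

The functions $1,A,S$ are linearly independent. Indeed, $A$ is not constant, and a relation $S=c_0+c_1A$ would make $t^2=c_0+c_1A-A^2$ bounded above.

If $A^2$ is outside their span, (A.8) gives $u^2q\equiv0$, which is false. So $A^2=\gamma_0+\gamma_1A+\gamma_2S$ for some constants, and (A.8) splits into

$$\zeta:=r-\delta+2\gamma_0u^2q\equiv0,\qquad \delta r^2-(1+2\gamma_2)u^2q\equiv0,\qquad u^2q^2-2\delta r+2\gamma_1u^2q\equiv0.$$

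By the second relation,

$$\delta r^2=(1+2\gamma_2)u^2q+\alpha+\beta\zeta+o(\Delta^2)$$

for scalars $\alpha,\beta$. Since $\delta r^2=u\zeta+o(\Delta)$, we have $\beta=u+o(\Delta)$. Also $\zeta=r-uq+o(\Delta)$. Substituting and multiplying by $q$ gives

$$\delta r=2\gamma_2u^2q^2+\alpha q+\beta+o(\Delta^2).$$

The $q^2$ coordinate of the third relation now gives $(1-4\gamma_2)u^2=o(\Delta^2)$. Thus $\gamma_2=1/4$, which means that

$$3A^2-4\gamma_1A-4\gamma_0=t^2. \tag{A.9}$$

Substitute $A=1/\psi+it$ and multiply by $\psi^2$. The two sides become analytic in the upper half-plane, continuous on its closure, and equal on the real line. They are therefore equal throughout the half-plane. At $t=is$ with $s>0$, we have $\psi(is)>0$, so $A=1/\psi(is)-s$ is real. The left side of (A.9) is then bounded below, while the right side is $-s^2$. This is a contradiction.

**Step 5: The exponential law.** Here $\varepsilon=\Delta^{7/2}$, $A=1$ and $t^2=S-1$. Apart from its remainder, which is $o(\varepsilon)$, expression (A.7) is a cubic $\sum_{j=0}^3H_jS^j$. Each $H_j\equiv0$, and

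$$\begin{aligned}H_0&=r-\delta(2r+1)+O(\Delta^2),\\ H_1&=-\delta r^2+\delta^2(3r^2+r)+O(\Delta^3),\\ H_2&=\delta^2r^3-\delta^3\big(4r^3+\tfrac43r^2\big).\end{aligned}$$

Take $\zeta=H_0$. There are scalars $u,v=O(\Delta)$ such that $H_1=-(v+uH_0)+o(\varepsilon)$. Put $w=u+vq$. To first order, $\delta r=w+O(\Delta^2)$, so $(u,v)/\Delta\to(u_*,v_*)$. To second order,

$$\delta r^2=rw-uw(2+q)+w^2(3+q)+O(\Delta^3).$$

Inserting this in $H_2=q(\delta r^2)^2-(\delta r)^3(4+\frac43q)$ gives

$$H_2=rw^2-2uw^2(2+q)+w^3\big(2+\tfrac23q\big)+O(\Delta^4).$$

Now $rw^2=u^2r+2uv+v^2q$ and $u^2r=u^2H_0+u^2w(2+q)+O(\Delta^4)$. Expanding the powers of $w$ yields

$$H_2=2uv+u^2H_0+\big(v^2-\tfrac13u^3\big)q-u^2v\,q^2+O(\Delta v^2+\Delta^4).$$

Since $H_2\equiv0$,

$$\big|v^2-\tfrac13u^3\big|+|u^2v|=O(\Delta v^2)+o(\Delta^{7/2}). \tag{A.10}$$

The bound on the first term gives $v^2=O(\Delta^3)$. Hence $v_*=0$, so $u_*\ne0$, and the right side of (A.10) is $o(\Delta^{7/2})$. The first term then gives $v^2/\Delta^3\to u_*^3/3\ne0$. The second gives $v^2/\Delta^3\to0$. This contradiction completes the proof. ∎

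### Proof of Theorem 3

Since $|\tilde\nu_x|\le1$, every candidate satisfies

$$|Q(\tilde\theta;\hat\varphi)-Q(\tilde\theta;\varphi)|\le\|\hat\varphi-\varphi\|. \tag{A.11}$$

The true parameter has $Q=0$, so

$$Q(\hat\theta;\varphi)\le2\|\hat\varphi-\varphi\|+1/n. \tag{A.12}$$

By Theorem 2 and Step 1 of its proof, it remains to show that $\|\hat\varphi-\varphi\|=O_p(\tau_n)$.

In design (F), the conditional mean of $|\hat\varphi_x(t)-\varphi_x(t)|$ given the covariates is at most $n_x^{-1/2}$. This suffices.

In design (C), let $b$ be the mesh, and use monomials rescaled to each cube. Since $nb^d/\log n\to\infty$, Bernstein's inequality shows that the following holds with probability tending to one: every cube contains $O(nb^d)$ points, and every Gram matrix has smallest eigenvalue at least a constant times $nb^d$. Condition on such covariates.

The fit reproduces polynomials and has bounded total absolute weight. Its bias is therefore at most $C(1+|t|)^Lb^p$. Each of the $O(b^{-d})$ centred coefficients is a sum of $O(nb^d)$ independent terms bounded by $C/(nb^d)$. Hoeffding's maximal inequality then bounds the conditional mean of $\sup_x|\hat\varphi_x(t)-\varphi_x(t)|$ by

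$$C(1+|t|)^Lb^p+C\sqrt{\log n/(nb^d)}.$$

Integrating against $\omega$ gives $O(\tau_n)$. The constants depend only on those in Assumption 4. ∎

### Proof of Theorem 4

Let $h\to0$. For an entire function $F$ depending on $h$, write $F=O_*(\eta)$ if $|F(s)|\le C\eta e^{C|s|}$ on $\mathbb C$, with $C$ independent of $h$ and $x$. For imaginary $s$, put $\Psi(s)=Ee^{sU}$ and $\Lambda=(r+\Psi)/(1+r)$. Let $g$ be the density of $G$.

**Lemma A.2.** *Let $k\in\{1,2\}$, and let $g_h$ be a density with $g_h(u)\ge c_0u^{k-1}$ on $[h,c_0]$. Let $b(s)=\sum_{j=0}^Kb_js^j$ with $b_j=O(h^{j+k})$. For every $\eta>0$ and all small $h$, there is a function $\xi$ with $|\xi|\le\eta g_h$, $\int\xi=b_0$, and*

$$\int e^{su}\xi(u)\,du=b(s)+O_*(h^K).$$

*Proof.* Choose polynomials $p_j$ on $[1,2]$, extended by zero, with $\int u^ip_j(u)\,du=j!\,1\{i=j\}$ for $0\le i,j\le K$. For a constant $\ell\ge1$, set

$$\xi(u)=\sum_jb_j(\ell h)^{-j-1}p_j\big(u/(\ell h)\big).$$

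Then $\sup|\xi|\le Ch^{k-1}/\ell$. For large $\ell$, this is at most $\eta g_h$ on the support $[\ell h,2\ell h]$. The Taylor coefficients of the transform agree with those of $b$ through order $K$, and the remainder is $O_*(h^K)$. ∎

**Lemma A.3.** *Suppose an alternative structure has frontier $m+\delta$ and noise transform $W(s)e^{\sigma_v^2s^2/2}$ at $x$. Suppose that*

$$We^{-\delta s}\tilde\Lambda-\Lambda=F_1+F_2\Psi,\qquad F_1,F_2=O_*(\eta).$$

*Then $\chi^2(\tilde P_x,P_x)=O(\eta^2)$.*

*Proof.* Let $\phi$ be the $N(0,\sigma_v^2)$ density, and let $\mathrm{He}_j$ be the Hermite polynomials. If $F=\sum c_js^j=O_*(\eta)$, then $F(s)e^{\sigma_v^2s^2/2}$ is the transform of

$$f_F(y)=\phi(y)\sum_jc_j\sigma_v^{-j}\mathrm{He}_j(y/\sigma_v).$$

Cauchy's estimate gives $|c_j|\le C\eta(eC/j)^j$ for $j\ge1$. Hence

$$\int|f_F|^2/\phi=\sum_j j!\,\sigma_v^{-2j}|c_j|^2=O(\eta^2).$$

The true density of $m(x)-Y$ is $\pi\phi+(1-\pi)\phi*G$, and the alternative density differs from it by $f_{F_1}+f_{F_2}*G$. By the Cauchy–Schwarz inequality,

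$$|f_{F_2}*G|^2\le\{(|f_{F_2}|^2/\phi)*G\}\,(\phi*G).$$

Since $\pi$ and $1-\pi$ are at least $1/M$, the bound follows. ∎

Any structure in $\mathcal N_n$ has $n$-sample Kullback–Leibler divergence at most 1 from the truth. Every test between the two therefore has an error probability of at least $1/(4e)$ (Tsybakov, 2009, Theorem 2.2). So it suffices to find members of $\mathcal N_n$ with the stated separation. In each construction below, a small $\eta$ in Lemma A.2 and a small $h$ keep the alternative within the bounds involving $M$.

**Part (a), regular laws.** Shift $m$ by $h$ and change nothing else. Lemma A.3 gives $\chi^2=O(h^2)$. Take $h$ to be a small multiple of $n^{-1/2}$.

**Part (a), gamma laws.** Choose units so that $\Psi=y^{-k}$, where $y=1-s$ and $k\in\{1,2\}$ is the shape. Set $K=7$ if $k=1$ and $K=8$ if $k=2$.

For each $x$ we construct a polynomial $R(y)=1+O(h)$, whose coefficients are polynomials in $h$, with two properties.

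1. We have $(r+\Psi)R=\tilde r+\Psi+b(s)$ for some $\tilde r=r+O(h)$. The polynomial $b$ does not depend on $x$, and it satisfies $b_0=0$ and $b_j=O(h^{j+k})$.
2. Modulo $h^K$, $\log\{R(1-s)/R(1)\}=\delta s+Z(s)$, where $Z$ is an even polynomial with $Z(0)=0$.

Logarithms and exponentials modulo $h^K$ are finite sums, so these are polynomial identities.

For $k=2$, take $R=1-h^4qy^2$. Then $b=-h^4(y^2-1)$, $\delta=2qh^4$ and $Z=-qh^4s^2$.

For $k=1$, put

$$\beta_1=-3h^2,\qquad\beta_2=3h^3,\qquad\beta_4=-\beta_1\beta_2-2\beta_2^2,\qquad\beta_3=-4\beta_4 .$$

Define $R=1+\sum_{j=1}^4R_jy^j$ by $R_5=0$ and $R_j=q(\beta_j-R_{j+1})$. Then

$$(r+1/y)R=r+R_1+1/y+\sum_{j=1}^4\beta_jy^j,$$

so property 1 holds with $b=\sum\beta_j(y^j-1)$. The coefficients of $R$ are

$$R_4=q\beta_4,\quad R_3=q\beta_3-q^2\beta_4,\quad R_2=q\beta_2+O(h^5),\quad R_1=q\beta_1-q^2\beta_2+O(h^5),$$

and $R_3,R_4=O(h^5)$. Modulo $h^7$, $\log R$ is therefore a quartic in $y$, with coefficients of $y^3$ and $y^4$ equal to

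$$l_3=R_3-R_1R_2+\tfrac13R_1^3,\qquad l_4=R_4-\tfrac12R_2^2.$$

Its coefficient of $s^3$ is $-(l_3+4l_4)$. Modulo $h^7$,

$$l_3+4l_4=q(\beta_3+4\beta_4)-q^2(\beta_4+\beta_1\beta_2+2\beta_2^2)+q^3\big(\beta_2^2+\tfrac13\beta_1^3\big)=0 .$$

Thus property 2 holds, with $\delta=3qh^2+O(h^3)$.

In both cases, give the alternative the frontier $m+\delta$, the odds $\tilde r$, and the inefficiency density $g+\xi$ from Lemma A.2. Property 1 at $s=0$ gives $1+\tilde r=(1+r)R(1)$. Hence

$$\tilde\Lambda=\Lambda\,R(1-s)/R(1)+O_*(h^K).$$

It remains to choose the noise. Let $W_0$ be the even polynomial obtained by reducing $e^{-Z}$ modulo $h^K$, and let $j_0\ge2$ bound its degree. Put $W=W_0+h^Ks^{j_1}$ for an even $j_1\ge j_0(1+2K)$. The function $f_W$ of Lemma A.3 is even and integrates to $W(0)=1$.

It is also positive for small $h$. In the ratio $f_W(z)/\phi(z)$, the nonconstant terms of $W_0$ contribute at most $Ch(1+|z|^{j_0})$ in absolute value. For $|z|\le h^{-1/(2j_0)}$ this is $o(1)$, and the added term is at least $-Ch^K$. For larger $|z|$, the added term is at least $ch^K|z|^{j_1}\ge c|z|^{j_0}$ and dominates. So $f_W$ is a symmetric density, and its characteristic function has finitely many zeros.

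By property 2, $We^{-\delta s}R(1-s)/R(1)=1+O_*(h^K)$. Lemma A.3 then gives $\chi^2=O(h^{2K})$. Take $h$ to be a small multiple of $n^{-1/(2K)}$. The separation $\delta$ has order $n^{-1/4}$ when $k=2$ and order $n^{-1/7}$ when $k=1$.

**Part (a), attainment.** A structure in $\mathcal N_n$ has $\|\tilde\varphi-\varphi\|\le n^{-1/2}$, because the $L^1$ distance is at most $\sqrt{\chi^2}$. Its parameter therefore satisfies $Q(\tilde\theta;\varphi)\le n^{-1/2}$. Under sampling from it, $\|\hat\varphi-\varphi\|=O_p(n^{-1/2})$ uniformly over $\mathcal N_n$. Inequality (A.12) is deterministic, so Theorem 2 places both $\tilde m$ and $\hat m$ within $O_p(n^{-\kappa/2})$ of $m$.

**Part (b).** Let $K$ be arbitrary, and leave the noise unchanged.

For $\pi$, apply Lemma A.2 with $k=1$ and $b(s)=h$. Keep the frontier, and take $\tilde g=(g+\xi)/(1+h)$ and $\tilde r=(r-h)/(1+h)$. Then $\tilde\Lambda=\Lambda+O_*(h^K)$ and $\tilde\pi=\pi-h(1-\pi)$.

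For $m$ when $r$ is constant, keep $r$ and take $\delta=h^2$. Apply Lemma A.2 with $k=1$ and

$$g_h=g(\cdot-h^2),\qquad b(s)=r\sum_{j=1}^K(h^2s)^j/j!.$$

With $\tilde g=g_h+\xi$, we get $e^{-\delta s}\tilde\Lambda=\Lambda+O_*(h^K)$.

In both cases Lemma A.3 allows $h$ of order $n^{-1/(2K)}$. Choose $K>1/\epsilon$. ∎

### Proof of Theorem 5

Given the covariates, $\int|\hat\varphi_x-\varphi_x|\,\omega$ has mean at most $n_x^{-1/2}$. Changing one observation changes it by at most $2/n_x$. McDiarmid's inequality and a union bound give $P(\|\hat\varphi-\varphi\|>c_n)\le\alpha$, and coverage follows from (A.11).

Also by (A.11), every accepted candidate has

$$Q(\tilde\theta;\varphi)\le c_n+\|\hat\varphi-\varphi\|=O_p(n^{-1/2}).$$

Theorem 2 then bounds the diameter. ∎

### Proof of Theorem 6

We first need a version of the classical minimum-phase principle.

**Lemma A.4.** *If $G$ and $\tilde G$ have nonincreasing densities and $\mathcal E$ vanishes identically, then $\delta=0$, $\tilde r=r$ and $\tilde G=G$.*

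*Proof.* Lemma A.1 gives $\delta=0$. By Khintchine's representation, $G$ is a mixture of uniform laws on $(0,T)$ for a random $T>0$. For $t\neq0$ in the closed upper half-plane,

$$-it\{r+\psi(t)\}=-itr+E\{(1-e^{itT})/T\}.$$

The real part is nonnegative. It vanishes only if $t$ is real and $e^{itT}=1$ almost surely, and then the expression equals $-itr\neq0$. Thus $r+\psi$ has no zeros in the closed half-plane, and it tends to $r$ at infinity.

The ratio $(\tilde r+\tilde\psi)/(r+\psi)$ is therefore bounded and analytic, and by hypothesis it is real on the real line. By reflection and Liouville's theorem it is constant. Normalizing at $t=0$ gives $\tilde\nu=\nu$, so the atoms and the continuous parts agree. ∎

Suppose now that $Q=o(\Delta)$ along a sequence, and choose $x_0,\dots,x_4$ as in the proof of Theorem 2. Rescale $\tilde G$ and $\tilde\sigma$ in opposite directions so that $\tilde\sigma_1=\sigma_1$. This leaves $\tilde\nu_x$ unchanged, and the rescaled objects still range over compact sets.

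Put $\gamma_k=\sigma_k/\tilde\sigma_k-1$, so that $\gamma_1=0$. After substituting $t/\tilde\sigma_k$ for $t$ in the integral at $x_k$, the argument of Step 1 gives, along a subsequence and for almost every $t$,

$$\operatorname{Im}\big\{e^{-it\delta_k/\tilde\sigma_k}\,(\tilde r_k+\tilde\psi(t))\,(r_k+\overline{\psi((1+\gamma_k)t)})\big\}=o(\Delta).$$

Here we use that characteristic functions converge locally uniformly. Lemma A.4, applied to the limits first at $k=1$ and then at the other points, gives (A.3) and $\gamma_k\to0$.

Let $\Gamma=\Delta+\max_k|\gamma_k|$. Pass to limits $a_k$ of $\delta_k/(\tilde\sigma_k\Gamma)$ and $c_k$ of $\gamma_k/\Gamma$. These limits are not all zero, and $c_1=0$. Since $\psi$ is continuously differentiable, the elimination in Step 2 gives

$$\sum_k\lambda_k\big\{a_kt|r_k+\psi|^2+c_k(r_kf_2+f_3)\big\}=Nf_1 .$$

Both $\psi$ and $\psi'$ vanish at infinity. Dividing by $t$ and letting $t\to\infty$ therefore gives $a_k=u_*q_k+v_*q_k^2$, as before.

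By Assumption 5, the coefficient $u_*L_1+v_*L_2$ of $t|\psi|^2$ must vanish for all $(L_1,L_2)$. So every $a_k$ is zero. The independence of $f_1,f_2,f_3$ then shows that $c_k$ and $c_kr_k$ are both affine in $r_k$. As $r_1,\dots,r_4$ are distinct, $c_k$ is constant, and hence zero. This contradiction proves (6) with exponent 1. The rate follows from (A.12) as in Theorem 3.

Finally, let $G$ be half-normal. Assumption 5 is invariant to scale, so take unit scale, and let $g_0$ be the density at zero. Then $\psi'=ig_0-t\psi$, so

$$f_3=g_0t\operatorname{Re}\psi=g_0te^{-t^2/2}.$$

Repeated integration by parts gives, as $t\to\infty$ and up to $O(t^{-7})$,

$$\frac{f_1}{g_0}=\frac1t+\frac1{t^3}+\frac3{t^5},\qquad-\frac{f_2}{g_0}=\frac1t+\frac3{t^3}+\frac{15}{t^5},\qquad\frac{t|\psi|^2}{g_0^2}=\frac1t+\frac2{t^3}+\frac7{t^5}.$$

The matrix of coefficients has determinant $-4$. The function $f_3$ is nonzero and decays faster than every power. Hence $f_1,f_2,f_3$ and $t|\psi|^2$ are linearly independent. Since $t\operatorname{Re}\psi$ is a multiple of $f_3$, the conditions on $G$ in Assumption 5 hold. ∎
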